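# The Sharp Constant of Dynamic Regret for Strongly Convex Online Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the leading constant of the minimax dynamic regret for $\mu$-strongly convex, nonsmooth composite losses, against comparators whose extended path variation $\sum_t t^\beta\|u_t-u_{t-1}\|$ is at most $D$. For $\beta<1/2$, in the whole range between the orders $\log T$ and $T$, the minimax regret is asymptotic to
$$\frac32\Big(\frac{z^2G^4D^2}{\mu}\sum_{t=1}^Tt^{-2\beta}\Big)^{1/3}.$$
Here $G$ is the Lipschitz constant of the nonquadratic part of the loss, and $z=1.1996\ldots$ solves $z\tanh z=1$. The formula holds in every dimension when movement is measured in the $\ell_1$ norm. For the Euclidean norm, it is exact in dimension one and correct within a factor $1.17$ in all dimensions. The upper bounds use one subgradient per round. It is also shown that online proximal gradient replaces $z$ by $1/2$ when its step sizes are told when the comparator moves.

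## I. Introduction

In online composite optimization, a learner repeatedly chooses a point $x_t$ and then pays a data-fitting loss plus a regularizer. Both terms may be nonsmooth and may change with time [1].

*Static regret* compares the learner with a fixed point. For strongly convex losses it is of order $\log T$ [2], and the optimal leading constant is known as well [3]. *Dynamic regret* [4] compares the learner with a moving sequence $\{u_t\}$, whose movement must be limited. Two measures of movement are relevant here.

*1) The path variation:*
$$D_0(T):=\sum_{t=2}^T\|u_t-u_{t-1}\|.$$
For convex losses, the optimal order is $\sqrt{T(1+D_0(T))}$ [5]. For strongly convex losses, gradient descent attains $\mathcal O(\log T+\sqrt{TD_0(T)})$ [6]. Baby and Wang [7], [8] showed that the optimal order is $T^{1/3}D_0(T)^{2/3}$, up to logarithmic and dimension factors, measuring movement in the $\ell_1$ norm. For the square loss, such exponents also follow from the entropy bounds in [9]. Wang et al. [10] recently obtained a dimension-free Euclidean bound with an extra factor $\log^{4/3}T$.

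*2) The extended path variation:*
$$D_\beta(T):=\sum_{t=2}^Tt^\beta\|u_t-u_{t-1}\|,\qquad 0\le\beta<1.$$
This measure was introduced in [11] for convex losses. Hou, Li and Shi [1] applied it to strongly convex, nonsmooth composite losses. They stated the bound $\mathcal O(\log T(1+T^{-\beta}D_\beta(T)))$ for online proximal gradient (OPG), with step sizes tuned to the comparator. That bound does not hold with a uniform constant (Remark 4).

**Table I.** Dynamic regret bounds for strongly convex losses, with $G=\mu=1$ and $\Lambda=\sum_{t\le T}t^{-2\beta}$

| Reference | Movement | Dynamic regret |
|---|---|---|
| [6] | $D_0\le D$, $\ell_2$ | $\mathcal O(\log T+\sqrt{TD})$ |
| [7], [8] | $D_0\le D$, $\ell_1$ | $\mathrm{poly}(n,\log T)(1+(TD^2)^{1/3})$ |
| [10] | $D_0\le D$, $\ell_2$ | $\mathcal O(\log T+(TD^2)^{1/3}\log^{4/3}T)$ |
| This work | $D_\beta\le D$, $\ell_1$ | minimax value $\sim1.693\ldots(\Lambda D^2)^{1/3}$ |
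| This work | $D_\beta\le D$, $\ell_2$ | minimax constant in $[1.693,\,1.969]$ |

The earlier results concern orders of growth. This paper asks for the value itself: *exactly how much regret does a budget on $D_\beta(T)$ force, and does it matter that the budget does not say when the comparator moves?*

The first part is an online analogue of Pinsker's constant in statistics [12]. The closest exact calculations concern Gaussian coding, where the minimax regret of a convex class is determined by its intrinsic volumes [13], and these are known for monotone functions [14]. To the best of our knowledge, no sharp constant was known for strongly convex dynamic regret under a path-variation budget, even for $\beta=0$ and the scalar square loss.

The contributions are: (a) an algorithm with an explicit regret bound for every nondecreasing sequence of time weights; (b) a lower bound with the same leading constant; (c) a step-size schedule with which OPG, given the timing of the movement, has a smaller constant.

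Section II formulates the problem, and Section III presents the algorithms and results. Section IV evaluates the bounds, and Section V concludes. Proofs are in the appendices.

*Notations:* $\|\cdot\|$ and $\|\cdot\|_1$ are the $\ell_2$ and $\ell_1$ norms, $\tilde\nabla$ denotes a subgradient, and $\Pi_{\mathcal S}$ is the Euclidean projection onto $\mathcal S$. The symbol $a\ll b$ means $a/b\to0$, and $C$ denotes absolute constants. For scalars or vectors, $\ell_y(u):=\frac12\|u\|^2-\langle y,u\rangle$. Throughout, $z$ is the positive root of $z\tanh z=1$.

## II. Problem Formulation

In round $t$, the learner chooses $x_t\in\mathcal X\subset\mathbb R^n$ and pays $F_t(x_t)=f_t(x_t)+r_t(x_t)$. It then observes $\tilde\nabla F_t(x_t)=\tilde\nabla f_t(x_t)+\tilde\nabla r_t(x_t)$. Its dynamic regret against $u_1,\dots,u_T\in\mathcal X$ is
$$\mathbf{Reg}_T^d:=\sum_{t=1}^T\big(F_t(x_t)-F_t(u_t)\big).$$
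The minimax value is
$$\mathcal V_T(D):=\inf_{\text{algorithms}}\ \sup_{\{F_t\}}\ \sup_{D_\beta(T)\le D}\mathbf{Reg}_T^d,$$
where the losses satisfy Assumptions 1–3 below. Let $\mathcal V^1_T(D)$ be the same quantity with the $\ell_1$ norm in $D_\beta(T)$. Then $\mathcal V_T^1\le\mathcal V_T$, with equality for $n=1$.

Two examples of admissible losses follow.

*1) Regularized classification:* As in [1], take $f_t(x)=\max(0,1-\langle a_t,x\rangle)+\frac\mu2\|x\|^2$ with a signed feature vector $a_t$. Let $r_t$ be a weighted $\ell_1$ norm with bounded, time-varying weights.

*2) Forecasting:* Take $f_t(x)=\frac12\|x-y_t\|^2$ with bounded outcomes $y_t$, and $r_t=0$.

## III. Main Results

The algorithms are built on a scalar predictor. It maintains the least penalized loss $V_t(u)$ of a comparator that arrives at $u$ in round $t$. This is the dynamic programming table of the fused lasso [15]. The new ingredient is the potential
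$$Z_\gamma(V):=\int_{\mathbb R}e^{-V(u)}\cosh\big(\gamma V'(u)\big)\,du. \tag{1}$$
Predictions are obtained from it by the substitution rule of Vovk's aggregating algorithm [16].

> **Algorithm 1: Scalar predictor**
>
> **Input:** weights $0<\lambda_1\le\dots\le\lambda_T$. Set $\gamma_t=z/\lambda_t$ and $V_1(u)=\lambda_1|u|$.
>
> **For** $t=1,\dots,T$:
> 1. Receive a center $c_t$. Predict the point $p_t$ of $[c_t-1,c_t+1]$ nearest to
> $$\bar p_t=\frac12\log\frac{Z_{\gamma_t}(V_t+\ell_{c_t+1})}{Z_{\gamma_t}(V_t+\ell_{c_t-1})}.$$
> 2. Receive $y_t\in[c_t-1,c_t+1]$ and set $W_t=V_t+\ell_{y_t}$.
> 3. If $t<T$, set $V_{t+1}(u)=\min_v\{W_t(v)+\lambda_{t+1}|u-v|\}$.

The following assumptions are used.

**Assumption 1.** Each $f_t$ is $\mu$-strongly convex and each $r_t$ is convex on $\mathcal X$.

**Assumption 2.** The set $\mathcal X$ is convex and compact, with $0$ in its interior.

**Assumption 3.** For some $G>0$, $\|\tilde\nabla F_t(x)-\mu x\|\le G$ for all $t$ and $x\in\mathcal X$.

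On a compact set, Assumption 3 is equivalent to the condition $\|\tilde\nabla F_t\|\le M$ of [1], up to the value of the constant. On the interval $[-R/2,R/2]$ the correspondence is exactly $G=M-\mu R/2$, because $\tilde\nabla F_t(x)-\mu x$ is nondecreasing.

Measuring points in units of $G/\mu$ and losses in units of $G^2/\mu$ makes $G=\mu=1$. Algorithm 2 is written in these units. Its treatment of the constraint follows [17].

> **Algorithm 2: Composite losses**
>
> **For** $t=1,\dots,T$:
> 1. Obtain $p_t\in\mathbb R^n$ from copies of Algorithm 1, and play $x_t=\Pi_{\mathcal X}(p_t)$.
> 2. Let $\mathcal H_t=\{v:\langle p_t-x_t,v-x_t\rangle\le0\}$.
> 3. Pass $y_t=\Pi_{\mathcal H_t}(x_t-\tilde\nabla F_t(x_t))$ to the copies.

The *coordinate version* uses one copy per coordinate, with all centers equal to $0$. The *spherical version* uses one copy per direction and is specified in Appendix B.

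### A. Dynamic Regret Bound for General Weights

**Lemma 1.** For $u_0=0$ and all real $u_1,\dots,u_T$, Algorithm 1 satisfies
$$\sum_{t=1}^T\big(\ell_{y_t}(p_t)-\ell_{y_t}(u_t)\big)\le\sum_{t=1}^T\lambda_t|u_t-u_{t-1}|+A,
\qquad A:=\frac{z^2}{2}\sum_{t=1}^T\frac1{\lambda_t^2}+\log\frac{\lambda_T}{\lambda_1}.$$

*Proof:* See Appendix A.

Let $\xi$ be uniform on the sphere of radius $\sqrt n$, and put $\kappa_n:=(\mathbb E|\xi_1|)^{-2}$. Then $\kappa_1=1$. Also $\kappa_n\le\pi/2$, since a standard Gaussian vector is $\xi$ times an independent nonnegative factor of mean at most one.

**Theorem 1.** Let Assumptions 1–3 hold, and put $u_0=0$. For all feasible comparators, the spherical version of Algorithm 2 satisfies
$$\mathbf{Reg}_T^d\le G\sum_{t=1}^T\lambda_t\|u_t-u_{t-1}\|+\frac{\kappa_nG^2}{\mu}A, \tag{2}$$
and the coordinate version satisfies
$$\mathbf{Reg}_T^d\le G\sum_{t=1}^T\lambda_t\|u_t-u_{t-1}\|_1+\frac{G^2}{\mu}\Big(A+n\log\frac{\lambda_T}{\lambda_1}+Cn\sum_{t=1}^T\min\{\lambda_t^{-2},\lambda_t^{-3}\}\Big). \tag{3}$$

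*Proof:* See Appendix B.

*Remark 1:* Adding a quadratic loss makes (1) grow by the factor $e^{\gamma^2/2}$, beyond what the learner can match. Allowing the comparator to move clips the slopes of $W_t$ at $\lambda$. Clipping cannot increase (1) if $\lambda$ minimizes $\cosh(\gamma s)/s$, and this condition is $\gamma\lambda\tanh(\gamma\lambda)=1$. This is the origin of $z$.

*Remark 2:* The function $V_t$ is piecewise quadratic with $\mathcal O(t)$ pieces. The coordinate version therefore needs $\mathcal O(nt)$ one-dimensional Gaussian integrals in round $t$. No efficiency claim is made for the spherical version.

### B. The Minimax Dynamic Regret

The next lemma shows that $z$ cannot be improved. For $u\in\mathbb R^{2N}$, write $P(u):=\sum_{t=1}^{2N+1}|u_t-u_{t-1}|$, with $u_0=u_{2N+1}=0$.

**Lemma 2.** For each $\epsilon\in(0,1/10]$ there are $K$ and $N_0$ with the following property. Let $N\ge N_0$ and $\lambda=\sqrt{N/K}$. For every deterministic scalar predictor $x_t=x_t(y_1,\dots,y_{t-1})$, there are $y\in\{\pm1\}^{2N}$ and $u\in\mathbb R^{2N}$ such that
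$$\lambda P(u)\le(2+8\epsilon)z^2K,\qquad\sum_{t=1}^{2N}\big(\ell_{y_t}(x_t)-\ell_{y_t}(u_t)\big)\ge(3-9\epsilon)z^2K.$$

*Proof:* See Appendix C.

**Theorem 2.** Let Assumptions 1–3 hold with $n,\mathcal X,\mu,G,\beta$ fixed. Put
$$\Lambda:=\sum_{t=1}^Tt^{-2\beta},\qquad\Gamma:=\frac32\Big(\frac{z^2G^4\Lambda D^2}{\mu}\Big)^{1/3}.$$
Let $T\to\infty$, with $D$ depending on $T$, in either of the following regimes:

(i) $0\le\beta<1/2$ and $\log T\ll\Gamma\ll T$;

(ii) $\beta=1/2$ and $\log T\ll D=T^{o(1)}$.

Then
$$\mathcal V^1_T(D)=(1+o(1))\Gamma,\qquad(1-o(1))\Gamma\le\mathcal V_T(D)\le(\kappa_n^{1/3}+o(1))\Gamma.$$
The lower bounds also hold for randomized algorithms that observe the whole of $F_t$ after each round.

*Proof:* See Appendix D.

*Remark 3:* The lower bound uses smooth quadratic losses and $r_t=0$. Hence nonsmoothness, time-varying regularizers and single-subgradient feedback do not change even the leading constant of $\mathcal V_T^1$. Neither does the dimension.

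*Remark 4:* With $\beta=0$ and $D=1$, the minimax regret has order $T^{1/3}$, in agreement with [7]. Since $T^{-\beta}D_\beta(T)\le D_0(T)$, the bound in [1, Theorem 2] cannot hold uniformly for any $\beta$. Its proof gives a constant proportional to $1/\delta$. The condition imposed there on $\delta$ forces $1/\delta>2T^{1-\beta}D_\beta(T)/(\mu R)$, where $R$ bounds the diameter of $\mathcal X$. A logarithmic dependence on $T$ does hold for $\beta\ge1/2$, where (2) gives $\mathcal O(\log T+(D^2\log T)^{1/3})$.

*Remark 5:* The upper bounds in Theorem 2 can be attained without knowing $D$ or $\beta$. Their proof uses $\lambda_t=bt^\beta$ for $t\ge2$. Run Algorithm 2 for each pair $(\beta,\log b)$ in a grid of mesh $1/T$ in $[0,1/2]\times[-\log T,\log T]$. Strongly convex Lipschitz losses are exp-concave [2], so exponential weighting of these polynomially many runs adds only $\mathcal O(\log T)=o(\Gamma)$.

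### C. Dynamic Regret Bound for OPG with Known Timing

OPG updates
$$x_{t+1}=\arg\min_{x\in\mathcal X}\Big\{r_t(x)+\langle\tilde\nabla f_t(x_t),x\rangle+\frac{\|x-x_t\|^2}{2\eta_t}\Big\}.$$
In [1], its step sizes depend on $D_\beta(T)$. Suppose instead that they may depend on bounds for the individual movements.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\|\tilde\nabla F_t\|\le M$ on $\mathcal X$. Given numbers $d_t\ge0$ and positive nondecreasing weights with $\lambda_1\le1$, set
$$\eta_1=\frac1\mu,\qquad\frac1{\eta_t}=\mu+\frac1{\eta_{t-1}+d_t/(M\lambda_t)}. \tag{4}$$
For all feasible comparators with $\|u_t-u_{t-1}\|\le d_t$ for $t\ge2$, OPG satisfies
$$\mathbf{Reg}_T^d\le M\sum_{t=2}^T\lambda_td_t+\frac{M^2}{\mu}\Big(\frac18\sum_{t=2}^T\frac1{\lambda_t^2}+1+\log\frac{\lambda_T}{\lambda_1}\Big).$$

*Proof:* See Appendix E.

*Remark 6:* Recursion (4) is a Kalman variance recursion, of the kind used for drifting regression in [18]. If $\sum_tt^\beta d_t\le D$, optimizing the weights gives the expression $\Gamma$ with $z$ replaced by $1/2$ and $G$ by $M$. Thus, in the regimes of Theorem 2 and when $M^2<2zG^2$, OPG with known timing has a strictly better guarantee than any algorithm that knows only $D$. For $M$ close to $G$, the ratio of the two leading terms is about $(2z)^{2/3}\approx1.79$.

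## IV. Numerical Examples

The figures below evaluate the theorems and are not simulations.

### A. The Leading Constant

The coefficient of $(G^4\Lambda D^2/\mu)^{1/3}$ in $\mathcal V_T^1$ is $\frac32z^{2/3}\approx1.694$ in every dimension. For $\mathcal V_T$, it lies between this number and the following values.

| $n$ | 1 | 2 | 3 | any |
|---|---|---|---|---|
| $\kappa_n$ | $1$ | $\pi^2/8$ | $4/3$ | $\le\pi/2$ |
| Upper bound | 1.694 | 1.817 | 1.865 | 1.969 |

### B. A Finite Horizon

Take $\mathcal X=[-1,1]$, $G=\mu=1$, $\beta=0$, $T=10^6$ and $D=100$, so that $\Gamma\approx3649$. With $\lambda_1=1$ and $\lambda_t=24.32$ for $t\ge2$, bound (2) is below $3654$. The lower-order terms of the upper bound are already negligible at this horizon.

## V. Conclusion

For strongly convex composite losses, the cost of extended path variation is governed by the root of $z\tanh z=1$. The minimax constant was found for $\ell_1$ movement in every dimension and for Euclidean movement on the line. For Euclidean movement with $n\ge2$, it is determined only within the factor $\kappa_n^{1/3}<1.17$. Closing this gap and finding the constant for $\beta>1/2$ remain open.

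## Appendix A: Proof of Lemma 1

By induction, $V_t$ and $W_t$ are convex and coercive, with unique minimizers. Moreover, $V_t$ is $\lambda_t$-Lipschitz. All the potentials below are therefore finite.

*Step 1: Adding a loss.* Let $Q_V$ be the law on pairs $(u,\sigma)\in\mathbb R\times\{\pm1\}$ with density $e^{-V(u)+\sigma\gamma V'(u)}/(2Z_\gamma(V))$. Put $w=u-\sigma\gamma$. Since $\ell_y$ is quadratic,
$$\ell_y(u)-\sigma\gamma\ell_y'(u)=\ell_y(w)-\gamma^2/2. \tag{5}$$
Hence
$$Z_\gamma(V+\ell_y)=e^{\gamma^2/2}Z_\gamma(V)\,\mathbb E_{Q_V}e^{-\ell_y(w)}. \tag{6}$$

Fix a round and drop its index. The function
$$H(y):=\log\mathbb E_{Q_V}e^{\ell_y(p)-\ell_y(w)}$$
is convex, and $H(c+1)-H(c-1)=2(\bar p-p)$. Let $Y\in\{c-1,c+1\}$ be a random variable with mean $p$. Hoeffding's lemma gives, for every $w$,
$$\mathbb E_Ye^{\ell_Y(p)-\ell_Y(w)}\le e^{(p^2-w^2)/2+p(w-p)+(w-p)^2/2}=1.$$
Thus $\mathbb E_Ye^{H(Y)}\le1$. If $p=\bar p$, then $H$ has equal values at the two endpoints. Otherwise $Y$ is concentrated on the endpoint where $H$ is larger. In both cases $H\le0$ on $[c-1,c+1]$, so
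$$Z_{\gamma_t}(W_t)=e^{\gamma_t^2/2+H(y_t)-\ell_{y_t}(p_t)}Z_{\gamma_t}(V_t),\qquad H(y_t)\le0. \tag{7}$$

*Step 2: Letting the comparator move.* Let $W$ be convex and coercive with a unique minimizer. For almost every $h>\min W$, let $s_-(h)$ and $s_+(h)$ be the absolute slopes at the two points where $W=h$. Substituting $h=W(u)$ on each side of the minimizer gives
$$Z_\gamma(W)=\int_{\min W}^\infty e^{-h}\big[\varphi_\gamma(s_-(h))+\varphi_\gamma(s_+(h))\big]dh,\qquad\varphi_\gamma(s):=\frac{\cosh\gamma s}{s}. \tag{8}$$
The function $\varphi_\gamma$ decreases on $(0,z/\gamma]$ and increases afterwards.

The function $V_{t+1}$ agrees with $W_t$ on the interval where $W_t$ has a subgradient in $[-\lambda_{t+1},\lambda_{t+1}]$. Outside that interval it is affine, with absolute slope $\lambda_{t+1}$. So it has the same minimum as $W_t$, and its slopes at level $h$ are $\min\{s_\pm(h),\lambda_{t+1}\}$. Since $\lambda_{t+1}$ minimizes $\varphi_{\gamma_{t+1}}$ and $\gamma_{t+1}\le\gamma_t$,
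$$Z_{\gamma_{t+1}}(V_{t+1})\le Z_{\gamma_{t+1}}(W_t)\le Z_{\gamma_t}(W_t). \tag{9}$$

*Step 3: Summation.* By (8),
$$Z_{\gamma_1}(V_1)=\frac{2\cosh z}{\lambda_1},\qquad Z_{\gamma_T}(W_T)\ge\frac{2\cosh z}{\lambda_T}e^{-\min W_T}.$$
Chaining (7) and (9) gives $\sum_t\ell_{y_t}(p_t)\le\min W_T+A$. The recursion defining $W_T$ shows that $\min W_T$ is the minimum of $\sum_t(\ell_{y_t}(u_t)+\lambda_t|u_t-u_{t-1}|)$ over all sequences with $u_0=0$. ∎

## Appendix B: Proof of Theorem 1

Take $G=\mu=1$.

*Step 1: Reduction to quadratic losses.* Put $\hat y_t=x_t-\tilde\nabla F_t(x_t)$, so that $\|\hat y_t\|\le1$. Since $0\in\mathcal X\subseteq\mathcal H_t$, also $\|y_t\|\le1$. For $u\in\mathcal X$, strong convexity gives
$$F_t(x_t)-F_t(u)\le\ell_{\hat y_t}(x_t)-\ell_{\hat y_t}(u)=\ell_{y_t}(x_t)-\ell_{y_t}(u)+\langle\hat y_t-y_t,u-x_t\rangle.$$
The last term is nonpositive, because $\hat y_t-y_t$ is a nonnegative multiple of $p_t-x_t$. Also $x_t=\Pi_{\mathcal H_t}(p_t)$ and $y_t\in\mathcal H_t$, so $\|x_t-y_t\|\le\|p_t-y_t\|$. Therefore
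$$\mathbf{Reg}_T^d\le\sum_t\big(\ell_{y_t}(p_t)-\ell_{y_t}(u_t)\big). \tag{10}$$

*Step 2: The spherical version.* This step uses the classical embedding of $\ell_2$ into $L_1$. Put $s=\sqrt{\kappa_n}$. By rotational symmetry,
$$\mathbb E\,\xi\xi^\top=I,\qquad\mathbb E|\langle\xi,v\rangle|=\|v\|/s,\qquad\mathbb E\big[\xi\,\|v\|\operatorname{sgn}\langle\xi,v\rangle\big]=v/s.$$

Run one copy of Algorithm 1 for each $\xi$. Let $p^\xi(c)$ be the prediction that copy $\xi$ would make in round $t$ with center $c$. It is continuous in $c$ and in the past outcomes, and $|p^\xi(c)-c|\le1$. It is nondecreasing in $c$, because $\log Z_\gamma(V+\ell_y)$ is convex in $y$ by (6).

It follows that the functional $c\mapsto\mathbb E\int_0^{c(\xi)}p^\xi(a)\,da$ is convex, continuous and coercive on $L^2$ of the sphere. Let $c_t$ minimize it on the closed subspace $\{c:\mathbb E[\xi c(\xi)]=0\}$. Its derivative $p^\xi(c_t(\xi))$ is orthogonal to this subspace, hence linear in $\xi$. Define $p_t\in\mathbb R^n$ by
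$$p^\xi(c_t(\xi))=\langle\xi,p_t\rangle/s\quad\text{for almost every }\xi.$$

Give copy $\xi$ the center $c_t(\xi)$, and then the outcome $y_t^\xi=c_t(\xi)+\|y_t\|\operatorname{sgn}\langle\xi,y_t\rangle$. Since $\mathbb E[\xi y_t^\xi]=y_t/s$,
$$s^2\,\mathbb E\,\ell_{y_t^\xi}\big(\langle\xi,v\rangle/s\big)=\ell_{y_t}(v)\quad\text{for all }v\in\mathbb R^n.$$
Apply Lemma 1 to copy $\xi$ with comparators $\langle\xi,u_t\rangle/s$. Multiply by $s^2$ and average over $\xi$. Together with (10), this proves (2).

*Step 3: The coordinate version.* Summing Lemma 1 over coordinates would lose a factor $n$. To avoid this, we show that, with centers $0$,
$$H''(y)\ge(\gamma^2-C\gamma^3)_+\quad\text{for }|y|\le1. \tag{11}$$
Since $H$ is convex, we may assume $\gamma\le1$. Put $W=V+\ell_y$. By (5), $H''(y)$ is the variance of $w$ under $Q_W$. Expectations below are under $Q_W$, and $m:=\mathbb Ew$.

First, $|m|\le C$. Indeed, by induction the minimizer $u^*$ of $W$ lies in $[-1,1]$. Since $W$ is $1$-strongly convex, under the density proportional to $e^{-W}$ the distance $|u-u^*|$ is stochastically dominated by the modulus of a standard Gaussian. The additional weight in $Q_W$ satisfies $1\le\cosh(\gamma W')\le e^{z+2+|u-u^*|}$, because
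$$\gamma|W'(u)|\le z+\gamma|u-y|. \tag{12}$$

Let $\psi(u)=\min\{(u-m)^2,1\}$. The function $\sinh(\gamma W')$ is nondecreasing, so integration by parts gives $\int(\psi e^{-W})'\sinh(\gamma W')\,du\le0$. Since $\mathbb E[\sigma\mid u]=\tanh(\gamma W'(u))$,
$$\gamma\,\mathbb E[\sigma\psi']\le\mathbb E\big[\psi\,\gamma W'\tanh(\gamma W')\big]\le\mathbb E\big[\psi\,(1+2\gamma|u-y|)\big].$$
The second inequality uses (12), the identity $z\tanh z=1$, and the fact that $a\tanh a$ is increasing and $2$-Lipschitz for $a\ge0$.

Now $|2(u-m)-\psi'|\le2(u-m)^2$ and $\psi\,|u-y|\le(1+|m-y|)(u-m)^2$. Hence $2\gamma\,\mathbb E[\sigma(u-m)]\le(1+C\gamma)\mathbb E(u-m)^2$, and
$$\operatorname{Var}w=\mathbb E(u-m)^2-2\gamma\,\mathbb E[\sigma(u-m)]+\gamma^2\ge\gamma^2-C\gamma\,\mathbb E(u-m)^2.$$
If $\operatorname{Var}w<\gamma^2$, then $\mathbb E(u-m)^2\le4\gamma^2$. This proves (11).

Since $H(\pm1)\le0$, (11) gives $H(y)\le-\frac12(\gamma^2-C\gamma^3)_+(1-y^2)$. So the exponent in (7) satisfies
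$$\gamma^2/2+H(y)\le\gamma^2y^2/2+C\min\{\gamma^2,\gamma^3\}.$$
Use this bound in Step 3 of Appendix A and sum over the coordinates. Since $\|y_t\|\le1$, (10) yields (3). ∎

## Appendix C: Proof of Lemma 2

The proof estimates a Shtarkov sum [19] from below with the potential (1). Put $a=z^2K$ with $K\ge3$, and let $y_1,\dots,y_{2N}$ be independent uniform signs. Define
$$B_\lambda(y):=\max_u\Big\{-\sum_{t=1}^{2N}\ell_{y_t}(u_t)-\lambda P(u)\Big\}.$$

*Step 1: Upper estimates.* For every real $w$, $\mathbb Ee^{-\ell_{y_t}(w)}=e^{-w^2/2}\cosh w\le1$. Hence every predictor satisfies
$$\mathbb E\exp\Big(-\sum_t\ell_{y_t}(x_t)\Big)\le1. \tag{13}$$
Apply (13) and Lemma 1 to Algorithm 1 with centers $0$ and constant weight $\lambda'$. This gives
$$\mathbb Ee^{B_{\lambda'}}\le e^{a(\lambda/\lambda')^2}\quad\text{for all }\lambda'>0. \tag{14}$$

Let $V_t$ and $\widehat V_t$ be the functions of Algorithm 1 for the constant weights $\lambda$ and $\lambda/2$. A path from $0$ to $u$ has length at least $|u|$, so $V_t(u)\ge\widehat V_t(u)+\lambda|u|/2$. For $t\le N+1$, (6) and (9) give
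$$\mathbb E\int e^{-\widehat V_t}\le\mathbb EZ_{2z/\lambda}(\widehat V_t)\le\frac{4\cosh z}{\lambda}e^{2z^2K}\le\frac8\lambda e^{3K}.$$
Consequently, for every $\rho>0$,
$$\lambda\,\mathbb E\int_{|u|>\rho}e^{-V_t(u)}du\le8e^{3K-\lambda\rho/2}. \tag{15}$$

*Step 2: Growth of the potential.* Fix $K$ and $\zeta\in(0,z)$, and let $N\to\infty$. Put $\gamma=\zeta/\lambda$ and $\rho=\lambda^{-3/4}$.

For large $N$ and $|u|\le\rho$, one has $|W_t'(u)|\le\lambda+2\le z/\gamma$. Since $\varphi_\gamma$ decreases on $(0,z/\gamma]$, clipping these slopes can only increase their contribution to (8). Therefore
$$Z_\gamma(V_{t+1})\ge\int_{|u|\le\rho}e^{-W_t}\cosh(\gamma W_t')\,du.$$
Average over $y_t$, using (5) and $e^{-w^2/2}\cosh w\ge e^{-w^4/12}$. Then apply (15) and $\cosh(\gamma V_t')\le\cosh\zeta<2$. With $m_t:=\lambda\,\mathbb EZ_\gamma(V_t)$, the result is
$$m_{t+1}\ge\theta\big(m_t-16e^{3K-\lambda^{1/4}/2}\big),\qquad\theta:=e^{\gamma^2/2-(\rho+\gamma)^4/12}.$$
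Since $N=K\lambda^2$, one has $\theta^N\to e^{\zeta^2K/2}$, and the $N$ error terms sum to $o(1)$. Also $m_1=2\cosh\zeta$ and $Z_\gamma(V_{N+1})\le\cosh\zeta\int e^{-V_{N+1}}$. Letting $\zeta\uparrow z$ after $N\to\infty$ gives
$$\liminf_{N\to\infty}\ \lambda\,\mathbb E\int e^{-V_{N+1}}\ge2e^{a/2}. \tag{16}$$

*Step 3: Returning to the origin.* By (15), the region $|u|>6K/\lambda$ contributes at most $8<e^{a/2}$ to (16). For large $N$, there is therefore a deterministic point $v$ with $\mathbb Ee^{-V_{N+1}(v)}\ge e^{a/2}/(12K)$.

Let $\widetilde V$ be the independent copy of $V_{N+1}$ built from the reversed sequence $y_{2N},\dots,y_{N+1}$. Joining the two optimal paths at $v$ shows that $B_\lambda\ge-V_{N+1}(v)-\widetilde V(v)$. Hence
$$\mathbb Ee^{B_\lambda}\ge\frac{e^a}{144K^2}. \tag{17}$$

*Step 4: Controlling the variation.* Let $u(y)$ attain $B_\lambda(y)$, and write $P=P(u(y))$. For $\delta=\pm\epsilon$, one has $B_{(1-\delta)\lambda}\ge B_\lambda+\delta\lambda P$ and $(1-\delta)^{-2}\le1+2\delta+4\epsilon^2$. By (14),
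$$\mathbb Ee^{B_\lambda+\delta(\lambda P-2a)}\le e^{(1+4\epsilon^2)a}.$$
Let $\mathcal A=\{y:|\lambda P-2a|\le8\epsilon a\}$. Markov's inequality and (17) give
$$\mathbb E\big[e^{B_\lambda}\mathbf 1_{\mathcal A}\big]\ge\frac{e^a}{144K^2}-2e^{(1-4\epsilon^2)a}\ge e^{(1-\epsilon)a},$$
provided $K$ is large enough in terms of $\epsilon$.

Comparison with (13) yields some $y\in\mathcal A$ with $B_\lambda(y)+\sum_t\ell_{y_t}(x_t)\ge(1-\epsilon)a$. The regret against $u(y)$ is this quantity plus $\lambda P$, and is thus at least $(3-9\epsilon)a$. ∎

## Appendix D: Proof of Theorem 2

Take $G=\mu=1$ and $b=(z^2\Lambda/D)^{1/3}$, so that
$$bD=\frac{2\Gamma}3,\qquad\frac{z^2\Lambda}{2b^2}=\frac\Gamma3. \tag{18}$$
Set $\lambda_1=\min\{1,b\}$ and $\lambda_t=bt^\beta$ for $t\ge2$. Fix $\epsilon\in(0,1/10]$. There is $t_0=t_0(T)$ such that, as $T\to\infty$,
$$\sum_{t\le t_0}t^{-2\beta}\le\epsilon\Lambda,\qquad\lambda_{t_0}\to\infty,\qquad\max_{t_0\le t\le T}\frac{\lambda_t^2}{t}\to0. \tag{19}$$
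In regime (i), take $t_0$ to be a small fixed fraction of $T$, and note that $\lambda_T^2$ has order $T/\Gamma$. In regime (ii), take $t_0=\lceil T^{\epsilon/2}\rceil$, and note that $b\to0$ and $b=T^{-o(1)}$.

*Upper bounds.* By (18), $b^2=\mathcal O(T)$ and $A\le\Gamma/3+\mathcal O(\log T)$. The movement term in (3) is at most $bD+\mathcal O(1)$. By (19), the last sum in (3) is at most $C(\epsilon+o(1))\Gamma$. Since $\log T\ll\Gamma$ and $\epsilon$ is arbitrary, $\mathcal V_T^1(D)\le(1+o(1))\Gamma$. Using (2) with $\kappa_n^{1/3}b$ in place of $b$ gives the upper bound on $\mathcal V_T(D)$.

*Lower bound.* Use $f_t(x)=\frac12\|x\|^2-y_tx^{(1)}$ and $r_t=0$, where $x^{(1)}$ is the first coordinate. Take comparators on the first axis. The other coordinates of $x_t$ can only add loss. By convexity, a randomized learner may be replaced by its mean prediction, which is a deterministic function of the past outcomes.

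Starting at $t_0$, form consecutive blocks for as long as they fit before $T$. A block that starts at $\tau$ has length $2N$, where $N=\lceil K\lambda_\tau^2\rceil$ and $K$ is given by Lemma 2. Apply that lemma to the blocks in order. Outside the blocks, put $y_t=0$ and $u_t=0$; these rounds contribute nonnegative regret.

By (19), the parameter $\lambda=\sqrt{N/K}$ of a block equals $(1+o(1))\lambda_t$ on that block and on the round after it, uniformly over the blocks. The comparators are $\mathcal O(K/\lambda)=o(1)$ in size, so they are feasible. Moreover,
$$z^2K=(1+o(1))\sum_{t\in\text{block}}\frac{z^2}{2\lambda_t^2}.$$
The rounds left over at the end contribute $\mathcal O(K)$ to such a sum. If there are $J$ blocks, (18) and (19) therefore give
$$(1-\epsilon-o(1))\frac\Gamma3\le Jz^2K\le(1+o(1))\frac\Gamma3.$$
For large $T$, Lemma 2 now yields
$$bD_\beta(T)\le(1+o(1))(2+8\epsilon)Jz^2K\le(1+5\epsilon)bD$$
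and
$$\mathbf{Reg}_T^d\ge(3-9\epsilon)Jz^2K\ge(1-5\epsilon)\Gamma.$$
Apply this construction with $D/(1+5\epsilon)$ in place of $D$, and let $\epsilon\to0$. The two norms agree on the first axis, so both lower bounds follow. ∎

## Appendix E: Proof of Theorem 3

Rescale so that $M=\mu=1$. By [1, Lemma 1], for any step size $\eta_t>0$ and any $u_t\in\mathcal X$, OPG satisfies
$$F_t(x_t)-F_t(u_t)\le\frac12\Big(\frac1{\eta_t}-1\Big)\|u_t-x_t\|^2-\frac{\|u_t-x_{t+1}\|^2}{2\eta_t}+\frac{\eta_t}2.$$
For $t\ge2$, put $\bar\eta_t=\eta_{t-1}+d_t/\lambda_t$, so that $1/\eta_t-1=1/\bar\eta_t$. The triangle and Cauchy–Schwarz inequalities give
$$\frac{\|u_t-x_t\|^2}{\bar\eta_t}\le\frac{\|u_{t-1}-x_t\|^2}{\eta_{t-1}}+\lambda_td_t.$$
Since $\eta_1=1$, summation yields
$$\mathbf{Reg}_T^d\le\frac12+\frac12\sum_{t=2}^T(\eta_t+\lambda_td_t). \tag{20}$$

Define $\chi_t(v)=\int_0^v\min\{\lambda_t^2,1/s\}\,ds$. Because $\int_{\eta_t}^{\bar\eta_t}s^{-2}ds=1$,
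$$\chi_t(\bar\eta_t)-\chi_t(\eta_t)\ge\min\{\lambda_t^2\eta_t^2,\eta_t\}\ge\eta_t-\frac1{4\lambda_t^2}.$$
The function $\chi_t$ is $\lambda_t^2$-Lipschitz, and $\chi_t-\chi_{t-1}\le2\log(\lambda_t/\lambda_{t-1})$. Hence
$$\eta_t\le\frac1{4\lambda_t^2}+\lambda_td_t+2\log\frac{\lambda_t}{\lambda_{t-1}}+\chi_{t-1}(\eta_{t-1})-\chi_t(\eta_t).$$
Sum over $t\ge2$, use $\chi_1(1)\le1$ and $\chi_T\ge0$, and substitute into (20). ∎
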